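# On Syntactic Generalization of the Finite Variants of a Partial Recursive Function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A user of a program synthesis system often has a program that is nearly right, and wants to correct it by a few examples. The simplest response is to attach a table of all received examples to the old program. This gives correct programs as soon as the corrections have arrived, but the programs go on changing. To settle on one program, the system must find out which examples are really corrections. We determine when this is possible, and how large a chance of success remains when it is not.

Haraguchi [1], following the inference models of [2,3], called eventual correctness *semantic generalization* and convergence to one correct program *syntactic generalization*. He studied the class $DU(i)$ of functions obtained from a partial recursive function $\phi_i$ by finite tables. This class is always semantically generalizable. He proved that if $\phi_i$ is 0-1 valued and has no total recursive extension, then no *feasible* machine generalizes it syntactically. Here a machine is feasible if its programs always reproduce the given examples. He left open whether feasibility can be dropped, and whether a practical class separates the two notions.

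For total functions, the corresponding criteria BC and EX were separated without feasibility by Barzdin [4]; see also Case and Smith [5]. Teams and probabilistic machines were studied in [6,7], and oracles in [8,9,10]. However, no separation by total functions survives a high oracle. By Adleman and Blum [8], such an oracle identifies all recursive functions, although it need not compute the halting set $K$.

For languages, the finite supersets of $K$ give a well-known separation [11], which is the closest relative of $DU(i)$. There a hypothesis must enumerate the target exactly. Here it may compute any extension, so a nonrecursive domain is not in itself an obstacle.

In Section 2, we define the *confidence* with which a class can be generalized syntactically. It bounds the success ratio of every team, and the success probability that any probabilistic machine can guarantee. Throughout, examples may arrive in any order. A machine may use an oracle $A$, but the programs it returns may not.

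In Section 3, we prove the main theorem, a dichotomy for every $i$ and $A$. If $\phi_i$ is honest in the sense of [3], with an $A$-recursive bound, then a feasible machine generalizes $DU(i)$ syntactically. Otherwise the confidence for $DU(i)$ is $0$. More precisely, for tables of at most $k$ entries and programs with at most $a$ errors, it is exactly
$$\frac{1}{1+\lfloor k/(a+1)\rfloor}.$$

In Section 4, we classify the families of oracles that suffice for a class $DU(i)$. We then show that, for classes of partial functions, the two generalizations coincide relative to $A$ if and only if $K\le_T A$. The finite corrections of an interpreter separate them for all other oracles, including the high ones that do not compute $K$.

## 2. Generalizations and their confidence

Let $\phi_0,\phi_1,\dots$ be an acceptable numbering with a complexity measure $\Phi$ [12]. We put $\Phi_i(x)=\infty$ when $\phi_i(x)$ is undefined, and write $\langle\cdot,\cdot\rangle$ for Cantor's pairing function.

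**Notation.** A partial function $f$ on $N$ is identified with its graph, whose members are the *examples* of $f$. A *predicate* is a 0-1 valued partial function. $D$ is the set of finite functions, and $D(f)$ is the set of finite subsets of $f$. An *error* of a program $e$ on $f$ is a member of $f\setminus\phi_e$.

**Definition 1.** (Syntactic and semantic generalizations [1])

An *$A$-machine* is a partial $A$-recursive map $M$ from $D$ to $N$. It is *feasible* if $\phi_{M(d)}\supseteq d$ whenever $M(d)$ is defined. Let $M$ be defined on $D(f)$ for all $f$ in a class $C$. Then $M$ generalizes $C$ *semantically* if each $f\in C$ has a set $c\in D(f)$ such that
$$\phi_{M(d)}\supseteq f\quad\text{whenever } c\subseteq d\in D(f).$$
It generalizes $C$ *syntactically* if $c$ can be chosen so that also $M(d)=M(c)$ for all these $d$.

We want our negative results to cover machines that look at the order of the examples, toss coins, or alternate among finitely many programs. It is convenient to treat all these at once.

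Let $S(f)$ be the set of finite sequences over $f\cup\{\#\}$, where $\#$ is a pause. A *presentation* of $f$ is an infinite sequence $T$ over $f\cup\{\#\}$ in which every example of $f$ occurs. Its initial segment of length $n$ is $T[n]$.

**Definition 2.** (Confidence)

A *weighted $A$-machine* assigns a real number $w(\sigma,e)\ge0$ to each finite sequence $\sigma$ and program $e$. We require that $\sum_e w(\sigma,e)\le1$, and that the relation $w(\sigma,e)>r$, for rational $r$, is r.e. in $A$. Write $w(\sigma,F)=\sum_{e\in F}w(\sigma,e)$.

We say that $w$ has *confidence $p$ on $C$ with $a$ errors* if, for each $f\in C$ and each presentation $T$ of $f$, there is a finite set $F$ such that

(1) every program in $F$ has at most $a$ errors on $f$, and

(2) $w(T[n],F)\ge p$ for almost all $n$.

For $a=*$, condition (1) asks only for finitely many errors. The supremum of these $p$, over all weighted $A$-machines, is denoted by $\mathrm{conf}^A_a(C)$.

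A syntactic generalizer gives confidence $1$: put all the weight on its answer to the set of examples in $\sigma$. A team of $n$ machines, of which at least $m$ succeed on each presentation, gives confidence $m/n$.

For a probabilistic machine, let $w(\sigma,e)$ be the probability of the answer $e$ on $\sigma$. Suppose that on each presentation, with probability at least $p$, its answers eventually stay in a finite set satisfying (1). This event is the increasing union of the events "from time $m$ on, all answers are programs $\le m$ with at most $a$ errors". So $w$ has every confidence below $p$, and $\mathrm{conf}^A_a(C)\ge p$.

**Definition 3.** (Honesty [3])

Let $h$ be a total function of two variables. A partial function $f$ is *$h$-honest* if there is a program $j$ such that $\phi_j\supseteq f$ and $\Phi_j(x)\le h(x,y)$ for almost all $(x,y)\in f$. It is *$A$-honest* if it is $h$-honest for some $A$-recursive $h$.

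For a single $f$, we can remove the exceptions by changing finitely many values of $h$. Then $f$ is contained in the $A$-recursive set
$$R_j^h=\{(x,y):\Phi_j(x)\le h(x,y)\text{ and }\phi_j(x)=y\}.$$
Conversely, if $\phi_j\supseteq f$ has a recursive graph, take $h(x,y)=\Phi_j(x)$ on this graph and $0$ elsewhere. Hence **$f$ is $\emptyset$-honest if and only if it has an extension with a recursive graph.** For a predicate, only $y=0,1$ need be tested, so this is equivalent to having a total recursive extension.

## 3. The class of finite variants of a function

**Definition 4.** (Finite variants)

For $d\in D$, put
$$f[d]=d\cup\{(x,y)\in f:x\notin\mathrm{domain}(d)\}.$$
As in [1], let $du$ be recursive with $\phi_{du(i,d)}=\phi_i[d]$. Define $f^*(\langle x,t\rangle)=f(x)$, and put
$$DU_k(i)=\{\phi_i[d]:|d|\le k\},\qquad DU(i)=\bigcup_k DU_k(i),\qquad DU^*(i)=\{f^*:f\in DU(i)\}.$$

We need $DU^*(i)$ only for the case $a=*$, since the program $i$ itself has finitely many errors on each member of $DU(i)$. The first half of the following proposition is from [1].

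**Proposition 1.** $DU(i)$ and $DU^*(i)$ are semantically generalized by feasible machines without an oracle.

*Proof.* If $f=\phi_i[c]$ and $c\subseteq d\in D(f)$, then $\phi_i[d]=f$. So $M(d)=du(i,d)$ works for $DU(i)$. For $DU^*(i)$, form
$$d'=\{(x,y):(\langle x,t\rangle,y)\in d\text{ for some }t\}.$$
If $d'$ is single-valued, translate $M(d')$ into a program for $(\phi_{M(d')})^*$. ∎

When can the table stop growing? We prepare four lemmas. The first is essentially due to Blum and Blum [3]; see [13] for recent results of the same kind.

**Lemma 1.** For each $A$-recursive $h$, a total feasible $A$-machine syntactically generalizes the class of all $f[d]$, where $f$ is $h$-honest and $d\in D$.

*Proof.* List the pairs $(j,c)\in N\times D$ effectively. Let $M(d)=du(j,c)$ for the first pair with $d\subseteq R_j^h[c]$. This test is $A$-recursive, and any pair with $c=d$ passes it. Since $R_j^h[c]\subseteq\phi_j[c]$, the machine is total and feasible.

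Let $g$ be in the class. For some $j$ the set $c=g\setminus R^h_j$ is finite, and then $g\subseteq R_j^h[c]$. Take the first pair for which this inclusion holds. Each earlier pair is refuted by an example of $g$. On every $d\in D(g)$ containing these finitely many examples, $M$ returns the same correct program. ∎

Call $\Gamma\subseteq N\times N$ *almost compatible* with $\psi$ if only finitely many $(x,y)\in\Gamma$ satisfy $x\in\mathrm{domain}(\psi)$ and $y\ne\psi(x)$. The set $\Gamma$ need not be single-valued. This will allow us to refute many programs by one example.

**Lemma 2.** Let $\Gamma$ be r.e. and almost compatible with a partial function $\psi$. Let $Q\subseteq N\times N$ be r.e. in $A$, with $Q\cap\psi$ finite. If $\Gamma\cup Q$ contains all pairs $(x,y)$ with $x$ sufficiently large, then $\psi$ is $A$-honest.

*Proof.* Choose $b$ so that, on inputs $x\ge b$, every pair is in $\Gamma\cup Q$, no example of $\psi$ is in $Q$, and no pair of $\Gamma$ contradicts $\psi$.

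Let $j$ be the following program. Below $b$ it computes $\psi$ by a table. For $x\ge b$ it enumerates $\Gamma$ and returns the first $y$ found with $(x,y)\in\Gamma$. If $x\ge b$ and $\psi(x)$ is defined, then $(x,\psi(x))$ belongs to $\Gamma$ and is its only pair with input $x$. Thus $\phi_j\supseteq\psi$.

For $x\ge b$, compute $h(x,y)$ by enumerating $\Gamma$ and $Q$ until $(x,y)$ appears. If it appears first in $\Gamma$, then $\phi_j(x)$ is defined, and we put $h(x,y)=\Phi_j(x)$. In all other cases put $h(x,y)=0$. Then $h$ is total and $A$-recursive, and $h(x,y)=\Phi_j(x)$ for all $(x,y)\in\psi$ with $x\ge b$. ∎

The next lemma is the locking sequence argument of [3], adapted to weights.

**Lemma 3.** Let $w$ be a weighted machine and $G$ a set of programs. Suppose that each presentation $T$ of $f$ has a finite $F\subseteq G$ with $w(T[n],F)\ge p$ for almost all $n$. Then for each $\sigma\in S(f)$ there are an extension $\sigma'\in S(f)$ and a finite $F\subseteq G$ such that $w(\tau,F)\ge p$ for every $\tau\in S(f)$ extending $\sigma'$.

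*Proof.* Suppose that this fails for $\sigma_0=\sigma$, and fix a presentation $T_0$ of $f$. Given $\sigma_n$, append $T_0(n)$ and extend the result to $\sigma_{n+1}\in S(f)$ with
$$w(\sigma_{n+1},G\cap\{0,\dots,n\})<p.$$
The union of these sequences is a presentation of $f$. Along it, every finite subset of $G$ has weight below $p$ infinitely often, a contradiction. ∎

Fix $w$, and let $E$ be a finite set of programs. We say that $(f,\sigma,E)$ *has bound $\lambda$* if $\sigma\in S(f)$ and
$$w(\tau,N\setminus E)\le\lambda\quad\text{for every }\tau\in S(f)\text{ extending }\sigma.$$
A bound is nonnegative, and it is preserved when $\sigma$ is extended within $S(f)$. The essential point is that, in the absence of honesty, we can also change $f$ and keep the bound.

**Lemma 4.** Suppose that $\phi_i$ is not $A$-honest and that $w$ is a weighted $A$-machine. Let $f\in DU(i)$, and let $(f,\sigma,E)$ have a rational bound $\lambda$. Let $\Gamma$ be r.e. and almost compatible with $\phi_i$. Then there is $(x,y)\notin\Gamma$ such that $x$ is not an input occurring in $\sigma$, and
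$$\big(f[\{(x,y)\}],\ \sigma^\frown(x,y),\ E\big)$$
has bound $\lambda$.

*Proof.* Let $Q$ consist of the pairs $(x,y)$ such that $x$ is not an input in $\sigma$ and some $\tau\in S(f[\{(x,y)\}])$ extending $\sigma$ satisfies $w(\tau,N\setminus E)>\lambda$. Since $f$ is partial recursive, $Q$ is r.e. in $A$.

If $(x,y)\in f$, then $f[\{(x,y)\}]=f$, so $(x,y)\notin Q$. As $\phi_i\setminus f$ is finite, so is $Q\cap\phi_i$. By Lemma 2, there are pairs $(x,y)\notin\Gamma\cup Q$ with arbitrarily large $x$. Any such pair with $x$ above the inputs in $\sigma$ is as required. ∎

We are now ready for the main theorem.

**Theorem 1.** Let $i$ be any index and $A$ any oracle.

(1) If $\phi_i$ is $A$-honest, then $DU(i)$ and $DU^*(i)$ are syntactically generalized by feasible $A$-machines.

(2) If $\phi_i$ is not $A$-honest, then for all $k,a\in N$,
$$\mathrm{conf}^A_a(DU_k(i))=\frac1{1+\lfloor k/(a+1)\rfloor},\qquad \mathrm{conf}^A_a(DU(i))=0,\qquad \mathrm{conf}^A_*(DU^*(i))=0.$$

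*Proof.* Part (1) follows from Lemma 1 and the translation in Proposition 1. For (2), put $q=\lfloor k/(a+1)\rfloor$.

*Step 1. Confidence $1/(q+1)$ is attained on $DU_k(i)$.*

We define machines $M_0,\dots,M_q$ without an oracle. Call $(x,y)\in d$ *confirmed* if $\Phi_i(x)\le|d|$ and $\phi_i(x)=y$. Let $M_r(d)=du(i,c)$, where $c$ consists of the $r(a+1)$ unconfirmed examples with the smallest inputs, or of all of them if there are fewer.

Let $f\in DU_k(i)$. Put $m=|f\setminus\phi_i|\le k$ and $r=\lfloor m/(a+1)\rfloor$, and choose $b$ above the inputs of $f\setminus\phi_i$. Finite functions are honest, so $\phi_i$ and $f$ are infinite.

Suppose that $d\in D(f)$ is large enough and contains all examples of $f$ with input below $b$. Then its unconfirmed examples with input below $b$ are exactly those in $f\setminus\phi_i$. So $M_r(d)$ is a fixed program with $m-r(a+1)\le a$ errors on $f$. Give each machine weight $1/(q+1)$.

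*Step 2. No greater confidence is possible.*

Let $w$ have rational confidence $p>0$ on $DU_k(i)$ with $a$ errors. For $r=0,\dots,q$ we construct triples $(f_r,\sigma_r,E_r)$ such that

(a) $f_r\in DU_{r(a+1)}(i)$;

(b) $(f_r,\sigma_r,E_r)$ has bound $1-rp$;

(c) for each $e\in E_r$, at least $a+1$ distinct examples in $\sigma_r$ lie outside $\phi_e$.

Start with $f_0=\phi_i$, the empty sequence, and $E_0=\emptyset$.

Given the $r$-th triple, note that $f_r\in DU_k(i)$. Apply Lemma 3 to $f_r$ and $\sigma_r$, with $G$ the set of programs having at most $a$ errors on $f_r$. We obtain $\sigma'$ and $F$. By (c), $F$ is disjoint from $E_r$. Hence, for every $\tau\in S(f_r)$ extending $\sigma'$,
$$w(\tau,N\setminus(E_r\cup F))=w(\tau,N\setminus E_r)-w(\tau,F)\le1-(r+1)p.$$
So $(f_r,\sigma',E_r\cup F)$ has bound $1-(r+1)p$. If $r=q$, this gives $p\le1/(q+1)$, as desired.

If $r<q$, put $E_{r+1}=E_r\cup F$ and $\Gamma=\bigcup_{e\in F}\phi_e$. Each member of $F$ has finitely many errors on $\phi_i$, so the r.e. set $\Gamma$ is almost compatible with $\phi_i$. Starting from $(f_r,\sigma',E_{r+1})$, apply Lemma 4 with this $\Gamma$ a total of $a+1$ times. Let $(f_{r+1},\sigma_{r+1},E_{r+1})$ be the result.

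Conditions (a) and (b) hold by construction. The $a+1$ appended examples are distinct and lie outside $\Gamma$, which gives (c) for the members of $F$. It persists for the members of $E_r$, because $\sigma_{r+1}$ extends $\sigma_r$.

This proves the first equality. Letting $k$ tend to infinity gives the second.

*Step 3. Finitely many errors do not help on $DU^*(i)$.*

For a finite or infinite sequence $\sigma$, define $\sigma^*$ of the same length as follows. Its entry at position $\langle n,t\rangle$ is $(\langle x,t\rangle,y)$ if $\sigma(n)=(x,y)$, and is $\#$ if $\sigma(n)=\#$. Since $n\le\langle n,t\rangle$, this is well defined and commutes with taking initial segments. If $T$ presents $f$, then $T^*$ presents $f^*$.

Suppose that $w$ has rational confidence $p>0$ on $DU^*(i)$ with finitely many errors. Put $w'(\sigma,e)=w(\sigma^*,e)$. We construct triples for every $r\in N$, with $f_r\in DU(i)$, satisfying (b) for $w'$ and

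(c′) for each $e\in E_r$, some $(x,y)$ in $\sigma_r$ satisfies $(\langle x,t\rangle,y)\notin\phi_e$ for almost all $t$.

Start as before. Given the $r$-th triple, apply Lemma 3 to $w'$, $f_r$ and $\sigma_r$, with $G$ the set of programs having finitely many errors on $f_r^*$. By (c′), the resulting $F$ is disjoint from $E_r$. So $(f_r,\sigma',E_r\cup F)$ again has bound $1-(r+1)p$.

Choose $t_0$ so that no member of $F$ has an error on $f_r^*$ at any input $\langle x,t\rangle$ with $t\ge t_0$. Put
$$\Gamma=\{(x,y):\phi_e(\langle x,t\rangle)=y\text{ for some }e\in F\text{ and }t\ge t_0\}.$$
This set is r.e. Its pairs with input in $\mathrm{domain}(f_r)\supseteq\mathrm{domain}(\phi_i)$ belong to $f_r$, so it is almost compatible with $\phi_i$. One application of Lemma 4 gives the next triple, with $E_{r+1}=E_r\cup F$. The new example witnesses (c′) for all members of $F$.

Thus $1-rp\ge0$ for every $r$, a contradiction. ∎

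Take $A=\emptyset$. Then $DU(i)$ is syntactically generalizable if and only if $\phi_i$ has an extension with a recursive graph. So feasibility can be dropped from Theorem 1 of [1], and for predicates the condition imposed there on $\phi_i$ is necessary as well as sufficient. When generalization fails, it already fails on $DU_1(i)$.

The factor $1+\lfloor k/(a+1)\rfloor$ is known from Smith's trade-off between team size and errors for total functions [6]. Theorem 1 shows that every partial recursive function which is not honest yields exactly this factor.

We next let the old program vary over an r.e. set. The following theorem shows that, for such classes, the honesty bound of [1, Lemma 2] needs no feasibility and characterizes syntactic generalization.

**Theorem 2.** For an r.e. set $I$ and an oracle $A$, the following are equivalent.

(1) $\bigcup_{i\in I}DU(i)$ is syntactically generalized by a feasible $A$-machine.

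(2) $\mathrm{conf}^A_0\big(\bigcup_{i\in I}DU_1(i)\big)>1/2$.

(3) There is one $A$-recursive $h$ such that $\phi_i$ is $h$-honest for all $i\in I$.

*Proof.* Clearly (1) implies (2), and (3) implies (1) by Lemma 1. Assume (2), with $I$ nonempty, and let $w$ have confidence $p>1/2$. For a finite set $F$, let $j(F)$ be a program that runs the members of $F$ in parallel and returns the first value obtained.

Enumerate the triples $(i,\sigma,F)$ with $i\in I$, $\sigma\in S(\phi_i)$ and $F$ finite. For the $n$-th triple, put $h_n(x,y)=0$ if $x$ is an input in $\sigma$. Otherwise let $g=\phi_i[\{(x,y)\}]$, and search in parallel for

(i) some $e\in F$ with $\phi_e(x)=y$;

(ii) some $\tau\in S(g)$ extending $\sigma$ with $w(\tau,N\setminus F)>1/2$.

If (i) fails, every correct program for $g$ lies outside $F$. Then (ii) succeeds, as we see by extending $\sigma$ to a presentation of $g$. Put $h_n(x,y)=\Phi_{j(F)}(x)$ if (i) succeeds first, and $0$ otherwise. Thus $h(x,y)=\max_{n\le x}h_n(x,y)$ is total and $A$-recursive.

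Given $i\in I$, Lemma 3 provides $\sigma\in S(\phi_i)$ and a finite set $F$ of programs for extensions of $\phi_i$, such that $w(\tau,F)\ge p$ for all $\tau\in S(\phi_i)$ extending $\sigma$. Then $\phi_{j(F)}\supseteq\phi_i$. For this triple, (ii) never succeeds when $(x,y)\in\phi_i$. Hence $\Phi_{j(F)}(x)\le h(x,y)$ for almost all $(x,y)\in\phi_i$. ∎

## 4. Oracles and the class of all partial recursive functions

How much outside information does syntactic generalization require? Let $\mathcal O(i)$ be the family of oracles $A$ such that some $A$-machine generalizes $DU(i)$ syntactically. By Theorem 1,
$$\mathcal O(i)=\{A:\phi_i\text{ is }A\text{-honest}\}.$$
We determine exactly which families occur.

**Definition 5.** (Interpolation)

A *chain* is a uniformly r.e. sequence $U\subseteq V_0\subseteq V_1\subseteq\cdots$. An oracle $A$ *interpolates* it if $U\subseteq B\subseteq V_n$ for some $n$ and some $A$-recursive set $B$.

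**Theorem 3.** A family of oracles equals $\mathcal O(i)$ for some $i$ if and only if it is the family of all oracles interpolating some fixed chain. Moreover, $\phi_i$ can always be chosen to be a predicate.

*Proof.* First let $i$ be given, and code pairs by numbers. Obtain $\Gamma_e$ by enumerating $\phi_e$ until we find an input on which $\phi_e$ and $\phi_i$ converge to different values. So $\Gamma_e=\phi_e$ if there is no such input, and otherwise $\Gamma_e$ is finite. Put
$$U=\phi_i,\qquad V_n=\phi_i\cup\Gamma_0\cup\dots\cup\Gamma_n.$$
Each $V_n$ is almost compatible with $\phi_i$. If $j$ and $h$ witness $A$-honesty without exceptions, then $U\subseteq R_j^h\subseteq V_j$. Conversely, suppose that $U\subseteq B\subseteq V_n$ with $B\le_TA$. Then $\phi_i$ is $A$-honest by Lemma 2, applied to $V_n$ and the complement of $B$.

Now let a chain be given. As in the speed-up theorem [12], we stop attacking a program once it has been refuted, so that any finite number of attacks can be stored in a table.

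Choose effective increasing enumerations by finite sets, with $U^s\subseteq V_e^s$. For $x\in V_e$, let $v_e(x)$ be the least $s$ with $x\in V_e^s$. Call such an $x$ *$e$-early* if
$$\Phi_e(\langle e,x\rangle)<v_e(x).$$
Let $s_e$ be the least $s$ such that $U^s$ contains an $e$-early number, or $\infty$ if there is none. The relation $v\le s_e$ is recursive in $v$ and $e$. For $x\in V_e$, define
$$\theta(\langle e,x\rangle)=\begin{cases}1&\text{if $x$ is $e$-early, } v_e(x)\le s_e,\text{ and }\phi_e(\langle e,x\rangle)=0,\\ 0&\text{otherwise.}\end{cases}$$
This is a partial recursive predicate. Let $\phi_i$ be its restriction to $\{\langle e,x\rangle:e\in N,\ x\in U\}$. We use two facts.

(a) *If $\phi_e\supseteq\phi_i$, then no member of $U$ is $e$-early.* Otherwise some $e$-early $x$ lies in $U^{s_e}$. Then $v_e(x)\le s_e$, and so $\phi_i$ and $\phi_e$ take different values at $\langle e,x\rangle$.

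(b) *For each $e$, only finitely many $x$ satisfy $\phi_i(\langle e,x\rangle)=1$.* If $s_e=\infty$ there are none. Otherwise they all belong to $V_e^{s_e}$.

Suppose that $e$ and $h$ witness the $A$-honesty of $\phi_i$ without exceptions. Put $H(x)=\max_{y\le1}h(\langle e,x\rangle,y)$. By (a), every $x\in U$ satisfies
$$v_e(x)\le\Phi_e(\langle e,x\rangle)\le H(x).$$
So the $A$-recursive set $\{x:x\in V_e^{H(x)}\}$ lies between $U$ and $V_e$.

Conversely, let $U\subseteq B\subseteq V_n$ with $B\le_TA$. Let the program $j$ compute $\theta(\langle e,x\rangle)$ for $e\ge n$. For $e<n$, let it return $1$ at the finitely many inputs given by (b), and $0$ elsewhere. Then $\phi_j\supseteq\phi_i$, and $\phi_j(\langle e,x\rangle)$ is defined for all $e$ and all $x\in B$. Put $h(\langle e,x\rangle,y)=\Phi_j(\langle e,x\rangle)$ for $x\in B$, and $0$ otherwise. This shows that $\phi_i$ is $A$-honest. ∎

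**Corollary 1.** (1) For each r.e. set $W$, some predicate $\phi_i$ has $\mathcal O(i)=\{A:W\le_TA\}$.

(2) For some predicate $\phi_i$, the family $\mathcal O(i)$ has no member that is minimal under Turing reducibility.

*Proof.* For (1), take $U=V_n=W$.

For (2), take a uniformly r.e. sequence $Z_0,Z_1,\dots$ in which no member is recursive in the join of the others [14, Chapter VII]. Put
$$U=\{\langle m,x\rangle:x\in Z_m\},\qquad V_n=U\cup\{\langle m,x\rangle:m<n\}.$$
An oracle interpolates this chain exactly when it computes $Y_n=\bigoplus_{m\ge n}Z_m$ for some $n$. But $Y_{n+1}<_TY_n$ for every $n$. ∎

Call $\phi_u$ *universal* if each partial recursive predicate equals $\phi_u\circ g$ for some total recursive $g$. The interpreter $\langle e,x\rangle\mapsto\phi_e(x)$ is universal, and so is the predicate that returns the parity of its value.

**Theorem 4.** Let $\phi_u$ be universal. For each oracle $A$, the following are equivalent.

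(1) $K\le_TA$.

(2) A feasible $A$-machine syntactically generalizes the class of all partial functions that have partial recursive extensions.

(3) Every class of partial functions that some $A$-machine generalizes semantically is generalized syntactically by some $A$-machine.

(4) $\mathrm{conf}^A_0(DU_1(u))>1/2$.

(5) $\mathrm{conf}^A_*(DU^*(u))>0$.

*Proof.* Assume (1). Let $h(x,y)$ be the greatest finite value among $0,\Phi_0(x),\dots,\Phi_x(x)$. Then $h$ is $A$-recursive, and every function in (2) is $h$-honest. So Lemma 1 gives (2).

Each member of a semantically generalizable class has a partial recursive extension, so (2) implies (3). By Proposition 1, (3) implies both (4) and (5).

Finally, assume (4) or (5). By Theorem 1, $\phi_u$ is $A$-honest, say by $j$ and $h$ without exceptions. Take the predicate $\phi_i$ of Corollary 1(1) for $W=K$, and write $\phi_i=\phi_u\circ g$. Let $\phi_{j'}=\phi_j\circ g$. Put $h'(x,y)=\Phi_{j'}(x)$ if $\Phi_j(g(x))\le h(g(x),y)$, and $0$ otherwise. Then $j'$ and $h'$ show that $\phi_i$ is $A$-honest. Hence $K\le_TA$. ∎

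Thus an interpreter with at most one corrected value already separates the two generalizations. This is a natural answer to the request in [1] for a practical class. Moreover, $DU^*(u)$ is semantically generalizable without an oracle, while no machine whose oracle fails to compute $K$ has positive confidence on it, even with finitely many errors. By (2), no separating class can withstand a larger family of oracles.

A second example shows that a small change of the task can decide the matter. Order tuples of natural numbers by their sum, and then lexicographically. The function sending a Diophantine equation to its least solution has a recursive graph. So its finite variants are syntactically generalizable without an oracle.

Now return only the parity of the first coordinate of that solution. By Matiyasevich's theorem that r.e. relations are Diophantine [15], each partial recursive predicate $\psi$ has a polynomial $P$ with
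$$\psi(x)=y\iff\exists\bar z\ P(x,y,\bar z)=0.$$
Sending $x$ to this equation in the unknowns $y,\bar z$ shows that the parity function is universal. So its finite variants are syntactically generalizable exactly with the oracles that compute $K$.

## 5. Conclusion

For the finite variants of one partial recursive function, honesty alone decides syntactic generalization. If it holds, a deterministic feasible machine succeeds. If it fails, no finite team succeeds, and no probabilistic machine guarantees a fixed positive probability of success.

Our negative results use presentations in arbitrary order, as is appropriate for machines that act on sets of examples. A presentation in increasing order also reveals the domain of the function, and we leave open the corresponding characterization for such presentations. The following table summarizes Proposition 1 and Theorem 1, for $k,a\in N$.

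| | $\phi_i$ is $A$-honest | $\phi_i$ is not $A$-honest |
|---|---|---|
| semantic generalization of $DU(i)$ and $DU^*(i)$ | possible without an oracle | possible without an oracle |
| syntactic generalization of $DU(i)$ with $A$ | possible, feasibly | impossible, already on $DU_1(i)$ |
| $\mathrm{conf}^A_a(DU_k(i))$ | $1$ | $1/(1+\lfloor k/(a+1)\rfloor)$ |
| $\mathrm{conf}^A_a(DU(i))$ and $\mathrm{conf}^A_*(DU^*(i))$ | $1$ | $0$ |
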